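# EXPONENTIALLY SMALL CONVERGENCE EXPONENTS IN THE EQUALITY REGULARIZATION OF MPECS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equality regularization of a mathematical program with equilibrium constraints (MPEC) sets each of the $m$ complementarity products equal to a parameter $t>0$. Ralph and Wright bounded its error by $O(t^{1/4})$ under linear independence and a second-order condition. It is shown that no fixed exponent survives when linear independence is weakened to their Mangasarian–Fromovitz condition, even if all data are linear and the regularized solutions converge. For affine constraints, at strongly stationary points that satisfy these weaker conditions and are limits of regularized feasible points, the worst-case exponent lies between $2^{-2m-1}$ and $2^{3-m}$ for $m\ge5$. Every rational exponent in $(0,1/2)$ occurs. Exponential lower bounds persist under residuals of size $t^{1+\gamma}$, for fixed $\gamma>0$, and for symmetric interior smoothing functions whose tails decay at least polynomially.

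**Key words.** Complementarity Constraints, Regularization, Smoothing, Lower Bounds

## 1. Introduction.

This paper concerns the MPEC

$$
\min_x\ f(x)\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0, \tag{1.1}
$$

in which $x\in\mathbb R^n$, $f$ is twice continuously differentiable, and $G$ and $H$ have $m\ge1$ components. Its equality regularization, or smoothing [7], is

$$
\begin{array}{ll}
\text{RegEq}(t): & \min_x\ f(x)\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\\
& G(x)>0,\quad H(x)>0,\quad G_i(x)H_i(x)=t,\quad i=1,\dots,m.
\end{array} \tag{1.2}
$$

The relaxation Reg($t$) of Scholtes [14] requires instead that $G\ge0$, $H\ge0$, and $G_iH_i\le t$.

Ralph and Wright [12] analyze both schemes near a strongly stationary point $x^*$ satisfying the second-order condition MPEC-SOSC. For Reg($t$), they bound the error by $O(t^{1/2})$ under a Mangasarian–Fromovitz condition, MPEC-MFCQ [12, Theorem 3.2]. For RegEq($t$), they assume linear independence (MPEC-LICQ) and obtain $O(t^{1/4})$ [12, Theorem 4.1]. Their slowest example has order $t^{1/3}$. In closing, they express interest in replacing LICQ conditions by MFCQ conditions.

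We determine how much of the estimate for RegEq($t$) survives this replacement when $g$, $h$, $G$, and $H$ are *affine*. There is one trivial obstruction: the pairs $(x_1,x_2)$ and $(x_1,2x_2)$ satisfy MPEC-MFCQ at the origin but make RegEq($t$) infeasible. We therefore require $x^*$ to be *accessible*, that is, a limit of feasible points of RegEq($t$) as $t\downarrow0$. The feasible set of (1.1) is a finite union of polyhedra, so one might now expect a fixed exponent such as $1/2$ or $1/4$. In fact, the worst-case exponent is $2^{-\Theta(m)}$.

Section 3 presents a problem with a linear objective, data in $\{0,\pm1\}$, and $2k+3$ complementarity constraints, for which the error has exact order $t^{2^{-(k+1)}}$ (Theorem 3.1). The constraints form a linear complementarity problem with a $P_0$ matrix, a standard setting for smoothing methods [8]. RegEq($t$) satisfies LICQ at every feasible point, and Reg($t$) is exact. Theorems 3.2 and 3.3 extend the lower bound to inexact solutions and to other smoothing functions.

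Section 4 shows that every rational exponent in $(0,1/2)$ with denominator $N$ is attained with $O(\log N)$ pairs, and that $2^{3-m}$ is attained with $m\ge5$ pairs. Section 5 gives the converse. The distance from an accessible point to the feasible set of RegEq($t$) has a rational exponent with denominator at most $4^m$, whatever the numbers of variables and affine constraints. Corollary 5.3 combines the two bounds.

The earlier rate estimates for RegEq($t$) known to us assume MPEC-LICQ. Bouza and Still [5] obtain $O(t^{1/2})$ under generic nondegeneracy conditions, and Lämmel and Shikhman [10] trace nondegenerate stationary points of every index. The survey [11] quotes $O(t^{1/4})$ as the estimate under milder assumptions.

Three of our tools have precedents. Repeated squaring produces exponentially small exponents in semidefinite programming; see Sturm [15] and [2, Example 1.1]. There the squaring is built into a nonpolyhedral feasible set, whereas here the regularization creates it. The construction of products from reciprocals goes back to Hua's identity and is used in complexity theory by Abrahamsen, Adamaszek, and Miltzow [1]. Basu and Mohammad-Nezhad [2, 3] derive convergence and Łojasiewicz exponents from algebraic degrees, with bounds exponential in the number of variables.

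Unsubscripted norms are Euclidean. We write $a=\Theta(b)$ when $a=O(b)$ and $b=O(a)$. Constants in estimates as $t\downarrow0$ may depend on the problem. The phrase "the pair $(v,v')$" refers to the constraint $0\le v\perp v'\ge0$.

## 2. Assumptions and Background.

From now on, $g$, $h$, $G$, and $H$ are affine and $x^*$ is feasible for (1.1). In proofs we take $x^*=0$.

### 2.1. Optimality Conditions and Constraint Qualifications.

Let $I_g$, $I_G$, and $I_H$ index the components of $g$, $G$, and $H$ that vanish at $x^*$. Indices in $I_G\cap I_H$ are *biactive*. We sort the active functions into two lists:

- $\mathcal E$ contains all $h_i$, the $G_i$ with $i\in I_G\setminus I_H$, and the $H_i$ with $i\in I_H\setminus I_G$.
- $\mathcal I$ contains the $g_i$ with $i\in I_g$, and both $G_i$ and $H_i$ for biactive $i$.

For affine constraints, the definitions of [12, Section 2] take the following form.

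**DEFINITION 2.1.**

(a) The point $x^*$ is *strongly stationary* if $\nabla f(x^*)$ is a linear combination of the gradients of the functions in $\mathcal E$ and $\mathcal I$, with nonnegative coefficients on $\mathcal I$.

(b) *MPEC-MFCQ* holds if the gradients of the functions in $\mathcal E$ are linearly independent, and some $d$ satisfies $\nabla\ell^Td=0$ for $\ell\in\mathcal E$ and $\nabla\ell^Td>0$ for $\ell\in\mathcal I$.

(c) A vector $d\ne0$ is *critical* if $\nabla f(x^*)^Td=0$, $\nabla\ell^Td=0$ for $\ell\in\mathcal E$, $\nabla\ell^Td\ge0$ for $\ell\in\mathcal I$, and $(\nabla G_i^Td)(\nabla H_i^Td)=0$ for biactive $i$. *MPEC-SOSC* holds if $d^T\nabla^2f(x^*)d>0$ for all critical $d$.

Condition (b) is MFCQ for the relaxed nonlinear program. The same name is often used for MFCQ for the tightened program of [13], which requires the gradients of all active $G_i$ and $H_i$ to be independent. Our examples do not satisfy that stronger condition.

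**ASSUMPTION A.** *The point $x^*$ is strongly stationary and satisfies MPEC-MFCQ and MPEC-SOSC.*

These are the hypotheses of [12, Theorem 3.2]. Let $F(t)$ be the feasible set of RegEq($t$), which is closed, and put

$$D(t)=\operatorname{dist}(x^*,F(t)).$$

Thus $x^*$ is accessible exactly when $\liminf_{t\downarrow0}D(t)=0$.

### 2.2. Algebraic Tools.

Section 5 uses Sard's theorem and the following facts.

**(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A positive semialgebraic function on $(0,\bar t)$ equals $(c+o(1))t^\alpha$ as $t\downarrow0$, with $c>0$ and $\alpha$ rational [4, Chapters 2 and 3].

**(F2)** Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. Then $\deg(X\cap Y)\le\deg X\,\deg Y$, and the closure of a linear image of $X$ has degree at most $\deg X$ [9].

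**LEMMA 2.2.** *Let $\rho(t)=(c+o(1))t^\alpha$ with $c>0$. Suppose that a nonzero complex polynomial $Q(r,t)$ of degree at most $N$ vanishes at $(\rho(t),t)$ along a sequence $t\downarrow0$. Then $\alpha$ is rational with denominator at most $N$.*

*Proof.* The monomial $r^at^b$ has order $t^{a\alpha+b}$ along the sequence. If the monomials of $Q$ had distinct orders, one would dominate and $Q$ could not vanish. Hence $a\alpha+b=a'\alpha+b'$ for two distinct monomials. It follows that $1\le|a-a'|\le N$ and $\alpha=(b'-b)/(a-a')$. ∎

### 2.3. Quadratic Increase on the Regularized Feasible Set.

**LEMMA 2.3.** *Suppose that $x^*$ is strongly stationary and satisfies MPEC-SOSC. Then there are positive constants $\sigma$, $C$, and $r_0$ such that*

$$f(x)-f(x^*)\ge\sigma\|x-x^*\|^2-Ct$$

*whenever $t>0$, $x\in F(t)$, and $\|x-x^*\|\le r_0$.*

*Proof.* Otherwise, there are points $x^j\in F(t_j)$ with $0<r_j=\|x^j\|\to0$ and $f(x^j)-f(0)<r_j^2/j-jt_j$. By Taylor's theorem,

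$$\nabla f(0)^Tx^j+\tfrac12(x^j)^T\nabla^2f(0)x^j+jt_j\le o(r_j^2). \tag{2.1}$$

Each $\ell\in\mathcal E$ satisfies $|\ell(x^j)|=O(t_j)$, since it either vanishes or has a partner bounded away from zero. Strong stationarity therefore gives $\nabla f(0)^Tx^j\ge-C_1t_j$ for a constant $C_1$. Together with (2.1), this yields

$$t_j=o(r_j^2),\qquad|\nabla f(0)^Tx^j|=O(r_j^2),\qquad(x^j)^T\nabla^2f(0)x^j\le o(r_j^2).$$

The first two relations show that any limit point $d$ of $x^j/r_j$ is critical. The third gives $d^T\nabla^2f(0)d\le0$, contradicting MPEC-SOSC. ∎

## 3. Slow Convergence of Solutions of RegEq($t$).

All results of this section concern one family of problems. We treat exact solutions first, then inexact solutions, then other smoothing functions.

### 3.1. A Linear Problem with a $P_0$ Matrix.

Fix $k\ge1$ and let $m=2k+3$. The variables are $x=(u,y)$, where $u$ is a scalar and

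$$y=(w,s,a_0,b_0,\dots,a_{k-1},b_{k-1},c)\in\mathbb R^m.$$

Define linear forms by $p_0=u$ and $p_{j+1}=p_j-b_j$. The problem is

$$
\begin{array}{ll}
\min & u+\sum_{i=1}^m y_i\quad\text{subject to}\\[2pt]
& 0\le w\perp1\ge0,\qquad 0\le s\perp s\ge0,\\
& 0\le a_j\perp p_j\ge0,\qquad 0\le b_j\perp a_j+w\ge0,\qquad j=0,\dots,k-1,\\
& 0\le c\perp p_k-s\ge0.
\end{array} \tag{3.1}
$$

Here $G(x)=y$. The Jacobian $M$ of $H$ with respect to $y$ is lower triangular with nonnegative diagonal, so it is a $P_0$ matrix.

**THEOREM 3.1.** *The following hold for (3.1), with $\alpha=2^{-(k+1)}$.*

(a) *The point $x^*=0$ satisfies Assumption A, with positive multipliers for all active functions. It is the unique global solution of (3.1) and of* Reg($t$) *for every $t>0$.*

(b) *For every $t>0$,* RegEq($t$) *has a global solution and satisfies LICQ at all feasible points.*

(c) *Every point of $F(t)$ has $u>t^\alpha$. Global solutions $x(t)$ of* RegEq($t$) *satisfy*

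$$\|x(t)-x^*\|_1=(2+o(1))\,t^\alpha\quad\text{as }t\downarrow0.$$

*Proof.* The conditions $G\ge0$ and $H\ge0$ imply $x\ge0$, and hence $f(x)=\|x\|_1$. This proves uniqueness in (a). The same reasoning shows that there are no critical directions, so MPEC-SOSC holds.

Each variable is itself an active function. For small $\delta>0$, subtracting $\delta$ times the sum of all active functions from $f$ leaves a linear form with positive coefficients. This gives strong stationarity with positive multipliers. Since $\mathcal E=\{w\}$, the direction with $w=0$, $u=k+2$, and all other components equal to $1$ verifies MPEC-MFCQ.

At a point of $F(t)$, we have

$$w=t,\qquad s=t^{1/2},\qquad a_j=\frac t{p_j},\qquad b_j=\frac t{a_j+t}=\frac{p_j}{1+p_j},\qquad c=\frac t{p_k-s}.$$

Consequently,

$$p_{j+1}=\psi(p_j),\qquad\text{where }\psi(v)=\frac{v^2}{1+v}. \tag{3.2}$$

Conversely, these formulas define a feasible point for each $u>0$ such that (3.2) gives $p_k>t^{1/2}$. All large $u$ qualify. Thus $F(t)$ is nonempty, and $f=\|\cdot\|_1$ attains its minimum there. The Jacobian of the products with respect to $y$ is $\operatorname{diag}(H)+\operatorname{diag}(y)M$, which is triangular with positive diagonal. This proves (b).

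For (c), the recursion gives $t^{1/2}<p_k<u^{2^k}$, so $u>t^\alpha$. It follows that

$$\|x\|_1\ge u+\frac u{1+u}\ge(2-o(1))t^\alpha\quad\text{on }F(t).$$

For the reverse bound, fix $\theta>1$ and take $u=\theta t^\alpha$. Then $p_j=(1+o(1))u^{2^j}$, so $p_k-s=(\theta^{2^k}-1+o(1))t^{1/2}$. The resulting point is feasible for small $t$. Its components $w$, $s$, $c$, and $a_j$ are $O(t^{1/2})$, and $b_j<u^2$ for $j\ge1$. Its $\ell_1$ norm is therefore $(2\theta+o(1))t^\alpha$. Letting $\theta\downarrow1$ completes the proof. ∎

Seven pairs already give the exponent $1/8$. With thirteen pairs and $t=10^{-16}$, every feasible point of RegEq($t$) is farther than $0.56$ from $x^*$.

### 3.2. Inexact Solutions.

Algorithms satisfy the equations of (1.2) only approximately. The lower bound tolerates a relative error equal to any fixed positive power of $t$, at the cost of a factor in the exponent that is independent of $k$.

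**THEOREM 3.2.** *Let $\gamma>0$ and $l=\lfloor1/(2\gamma)\rfloor$, and consider (3.1) with $k\ge l$. There is $\bar t>0$, depending only on $\gamma$, such that for $0<t<\bar t$, every $x$ with*

$$G(x)>0,\qquad H(x)>0,\qquad|G_i(x)H_i(x)-t|\le t^{1+\gamma},\quad i=1,\dots,m,$$

*satisfies $u>\frac13\,t^{\gamma2^{l-k}}$.*

*Proof.* Let $\eta=t^\gamma<1$. Since $a_j\le(1+\eta)t/p_j$ and $w\le(1+\eta)t$, we have

$$b_j\ge\frac{(1-\eta)t}{a_j+w}\ge\frac{1-\eta}{1+\eta}\cdot\frac{p_j}{1+p_j}\ge p_j(1-2\eta-p_j).$$

Hence

$$p_{j+1}\le p_j(p_j+2\eta). \tag{3.3}$$

We also have $p_0>\dots>p_k>s\ge((1-\eta)t)^{1/2}$.

If $p_{k-l}\le\eta$, then (3.3) gives $p_k\le3^lt^{\gamma(l+1)}$. Since $\gamma(l+1)>1/2$, this contradicts the lower bound on $p_k$ for small $t$. Therefore $p_j>\eta$ for all $j\le k-l$, and (3.3) gives $3p_{j+1}\le(3p_j)^2$ for $j<k-l$. We conclude that $\eta<3p_{k-l}\le(3u)^{2^{k-l}}$. ∎

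### 3.3. Alternative Smoothing Functions.

Let $\varphi:(0,\infty)\to(0,\infty)$ be continuously differentiable, with

$$\varphi'<0,\qquad\varphi(\varphi(v))=v,\qquad\varphi(1)=1,\qquad\liminf_{v\to\infty}\frac{-v\varphi'(v)}{\varphi(v)}>0. \tag{3.4}$$

These conditions describe a symmetric curve in the open quadrant whose tails decay at least polynomially. Write $\varphi_\epsilon(v)=\epsilon\varphi(v/\epsilon)$, and replace complementarity by

$$G_i(x)>0,\qquad H_i(x)=\varphi_\epsilon(G_i(x)),\qquad i=1,\dots,m. \tag{3.5}$$

The choice $\varphi(v)=1/v$ gives RegEq($\epsilon^2$). The choice $\varphi(v)=-\log_2(1-2^{-v})$ gives the neural network smoothing of Chen and Mangasarian [6]. The next bound holds whether or not the smoothed solutions converge.

**THEOREM 3.3.** *Suppose that $\varphi$ satisfies (3.4). There is $\kappa\in(0,1]$, depending only on $\varphi$, such that for problem (3.1) and $0<\epsilon\le1$, every solution of (3.5) satisfies*

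$$u\ge\kappa^{1/\kappa}\,\epsilon^{(1+\kappa)^{-k}}.$$

*Proof.* By (3.4) and continuity, we can choose $\kappa\in(0,1]$ with $-v\varphi'(v)/\varphi(v)\ge\kappa$ for all $v\ge\varphi(2)$. Then

$$v^\kappa\varphi_\epsilon(v)\ \text{ is nonincreasing for }v\ge\epsilon\varphi(2). \tag{3.6}$$

Note that $\varphi(2)<1$.

We may assume that $u\le1$. The equations give $s=\epsilon$, $w=\varphi_\epsilon(1)$, $a_j=\varphi_\epsilon(p_j)$, and $\epsilon<p_k<\dots<p_0\le1$. By (3.6), $w\le p_j^\kappa a_j$. Hence

$$\varphi_\epsilon(b_j)=a_j+w\le(1+p_j^\kappa)\varphi_\epsilon(p_j)\le2\epsilon.$$

In particular, $\epsilon\varphi(2)\le b_j<p_j$, so (3.6) also gives $b_j^\kappa\varphi_\epsilon(b_j)\ge p_j^\kappa\varphi_\epsilon(p_j)$. Combining these inequalities, we obtain

$$b_j\ge p_j(1+p_j^\kappa)^{-1/\kappa}\ge p_j(1-p_j^\kappa/\kappa).$$

With $\lambda=\kappa^{1/\kappa}\le1$, this says that $p_{j+1}/\lambda\le(p_j/\lambda)^{1+\kappa}$. Thus $\epsilon<p_k/\lambda\le(u/\lambda)^{(1+\kappa)^k}$. ∎

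## 4. Exponents Attained by RegEq($t$).

The problems in this section have $f(x)=\frac12\|x\|^2$ and $x^*=0$. Strong stationarity and MPEC-SOSC then hold automatically, and global solutions of RegEq($t$) have norm $D(t)$.

Each problem contains the pairs $(w,1)$ and $(s,s)$, and has $\mathcal E=\{w\}$. Put $\epsilon=t^{1/2}\le1$, and write $\bar v=v/\epsilon$ for the scaled value of a linear form $v$ at a point of $F(t)$. Thus $\bar s=1$ and $\bar w=\epsilon$. At this scale, a single pair performs one step of (3.2):

$$\text{the pair }(s+v,\ s-v+z)\text{ imposes exactly }\ \bar v>-1\ \text{ and }\ \bar z=\psi(\bar v). \tag{4.1}$$

### 4.1. Arbitrary Rational Exponents.

**THEOREM 4.1.** *Let $\alpha\in(0,1/2)$ be rational with denominator $N$. There is an MPEC with affine constraints and $O(\log N)$ pairs that satisfies Assumption A and for which global solutions of* RegEq($t$) *satisfy $\|x(t)-x^*\|=D(t)=\Theta(t^\alpha)$.*

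*Proof.* We first construct an approximate multiplication. For a linear form $v$, let $[v]$ denote a fresh variable $z$, introduced together with the pair (4.1). Define

$$v*v'=[v+v']-[v]-[v'].$$

This operation uses three pairs. If $\bar v,\bar v'\in(0,1]$, then

$$\overline{v*v'}=\frac{\bar v\bar v'}{1+\bar v+\bar v'}\left(\frac1{1+\bar v}+\frac1{1+\bar v'}\right).$$

This value lies between $\bar v\bar v'/3$ and $2\bar v\bar v'$. It is also less than $1$, so the operation can be iterated.

Write $1-2\alpha=n_1/n_2$ with integers $2\le n_1<n_2=2N$. Introduce variables $u$ and $a$, the pair $(u,a)$, and the inequality $s-a\ge0$. These impose $\bar a\in(0,1]$ and $u=\epsilon/\bar a$. Binary powering of $a$ and $w$, using $O(\log N)$ multiplications, produces forms $A$ and $B$ with

$$\bar A=\Theta(\bar a^{n_2}),\qquad\bar B=\Theta(\epsilon^{n_1}),$$

where the constants depend only on $\alpha$. The last constraint is $B-A\ge0$.

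Each $\bar a\in(0,1]$ determines all the variables, and the resulting point is feasible exactly when $\bar A\le\bar B$. Feasibility therefore forces $\bar a=O(\epsilon^{1-2\alpha})$, so $u$ is at least a positive multiple of $t^\alpha$. Conversely, take $\bar a=\theta\epsilon^{1-2\alpha}$ with a small fixed $\theta>0$. Both inequalities then hold strictly, $u=t^\alpha/\theta$, and all other variables are $O(\epsilon)$. Hence $D(t)=\Theta(t^\alpha)$.

It remains to verify MPEC-MFCQ. Every function in $\mathcal I$ is a linear form that is positive at the point just constructed. Products $v*v'$, including $A$ and $B$, involve only fresh variables. Thus the only functions in $\mathcal I$ that contain $w$ belong to pairs of the form (4.1). Their values are at least $\epsilon/3$, and their coefficients of $w$ are at most $2$ in absolute value. For $\epsilon<1/6$, changing $w$ from $\epsilon^2$ to $0$ leaves them positive and gives the required direction. ∎

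No exponent above $1/2$ is possible when there is a biactive index $i$, since $\max(G_i,H_i)\ge t^{1/2}$ on $F(t)$.

### 4.2. Halving the Exponent with Each Pair.

The next problem has as many variables as pairs, so its regularized feasible points form a central path.

**THEOREM 4.2.** *For each $m\ge5$, there is an MPEC with affine constraints, $m$ variables, and $m$ pairs that satisfies Assumption A and has the following property. For small $t>0$, the set $F(t)$ consists of one point $x(t)$, the Jacobian of the products is nonsingular there, and*

$$\|x(t)-x^*\|=\Theta\big(t^{2^{3-m}}\big).$$

*Proof.* Let $k=m-4$. The variables are $w,s,a_0,\dots,a_{k-1},b,u$, and we write $a_k=w$. Besides $(w,1)$ and $(s,s)$, take the pairs

$$
\begin{gathered}
(s+a_j,\ s-a_j+a_{j+1}),\qquad j=0,\dots,k-1,\\
(s+a_0+b,\ s-a_0+a_1-b+w),\qquad(u,\ b),
\end{gathered}
$$

and the inequality $a_0\ge0$. The direction with $w=0$, $s=3$, and all other components equal to $1$ verifies MPEC-MFCQ.

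By (4.1), $\bar a_{j+1}=\psi(\bar a_j)$, with $\bar a_0\ge0$ and $\bar a_k=\epsilon$. Since $\psi$ is an increasing bijection of $[0,\infty)$, these equations have a unique solution. It satisfies

$$\bar a_0>\dots>\bar a_k=\epsilon,\qquad\bar a_0=(1+o(1))\epsilon^{2^{-k}},\qquad\epsilon\le\bar a_1<\bar a_0^2.$$

Subtracting the equation for $j=0$ from that of the next-to-last pair gives

$$\bar b^2+E\bar b=\epsilon(1+\bar a_0),\qquad\text{where }E=2\bar a_0-\bar a_1-\epsilon=(2+o(1))\bar a_0.$$

This quadratic has exactly one positive root, so $F(t)$ is a single point. Since $E>0$, we have $\bar b^2\le\epsilon(1+\bar a_0)$, and thus $\bar b=O(\bar a_0)$. Therefore

$$u=\frac\epsilon{\bar b}=\frac{\bar b+E}{1+\bar a_0}=\Theta(\bar a_0)=\Theta\big(t^{2^{3-m}}\big).$$

All other variables are $O(\epsilon)$.

With the variables ordered as $w,s,a_{k-1},\dots,a_0,b,u$, and the pairs ordered correspondingly, the Jacobian is triangular. Its diagonal entries are $1$, $2s$, $a_{j+1}-2a_j$, $-(2b+\epsilon E)$, and $b$, all of which are nonzero. ∎

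## 5. Estimates for Arbitrary Affine Constraints.

We now show that the exponent cannot decrease faster than exponentially in $m$.

### 5.1. Distance to the Regularized Feasible Set.

No constraint qualification is needed for the first result.

**THEOREM 5.1.** *Suppose that the constraints are affine and $x^*$ is accessible. Then $D(t)=\Theta(t^\alpha)$ for a rational $\alpha>0$ with denominator at most $4^m$.*

*Suppose in addition that $n=m$ and that, for small $t$, the set $F(t)$ is a single point at which the Jacobian of the products is nonsingular. Then the denominator is at most $2^m$.*

*Proof.* Let $\rho(t)=\min\{\|x\|_\infty:x\in F(t)\}$, so that $D=\Theta(\rho)$. By (F1) and accessibility, $\rho$ is finite on some interval $(0,\bar t)$ and $\rho(t)=(c+o(1))t^\alpha$, with $c>0$ and $\alpha>0$. We shall construct a polynomial to which Lemma 2.2 applies. Since the problem defining $\rho$ may have no Lagrange multipliers, we begin by perturbing it.

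*Step 1: Perturbation.* Let $P$ be the polyhedron of points $(x,r)$ satisfying $g\ge0$, $h=0$, $G\ge0$, $H\ge0$, and $\|x\|_\infty\le r$. For a positive vector $\eta\in\mathbb R^m$, put

$$\rho_\eta(t)=\min\{r:(x,r)\in P,\ \ |G_i(x)H_i(x)-t|\le\eta_i\text{ for all }i\}. \tag{5.1}$$

For each $t\in(0,\bar t)$, we have $\rho_\eta(t)\le\rho(t)$. By compactness, the minimum is attained and $\rho_\eta(t)\to\rho(t)$ as $\eta\to0$.

A *pattern* consists of the affine hull $L$ of a face of $P$, a set $J\subset\{1,\dots,m\}$, and signs $e_i=\pm1$ for $i\in J$. There are finitely many patterns. By Sard's theorem, the critical values of the map $(G_iH_i)_{i\in J}:L\to\mathbb R^J$ form a null set. The linear map $(t,\eta)\mapsto(t+e_i\eta_i)_{i\in J}$ is onto, so the preimage of this set is also null.

Fubini's theorem now provides a sequence of positive vectors $\eta^j\to0$ and a null set $T\subset\mathbb R$ with the following property. For every $t\notin T$, every $j$, and every pattern, $(t+e_i\eta_i^j)_{i\in J}$ is a regular value of the corresponding map.

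Fix $\eta=\eta^j$ and $t\in(0,\bar t)\setminus T$, and let $(x,r)$ solve (5.1). The smallest face containing this point, together with the active product constraints, determines a pattern. The point locally minimizes $r$ on $L$ subject to

$$G_i(x)H_i(x)=t+e_i\eta_i,\qquad i\in J. \tag{5.2}$$

By regularity, there are Lagrange multipliers $\delta_i$ for (5.2). Let $L_0$ be the subspace parallel to $L$. The numbers $\xi_i=\delta_iH_i(x)$ and $\zeta_i=\delta_iG_i(x)$ satisfy

$$\dot r=\sum_{i\in J}(\xi_i\nabla G_i+\zeta_i\nabla H_i)^T\dot x\qquad\text{for all }(\dot x,\dot r)\in L_0, \tag{5.3}$$

$$\xi_iG_i(x)=\zeta_iH_i(x),\qquad i\in J. \tag{5.4}$$

*Step 2: Degree bound.* For a fixed pattern and a fixed $\eta$, let $Z$ be the set of complex points $(x,r,t,\xi,\zeta)$ satisfying the equations of $L$ and (5.2)–(5.4). Because the gradients are constant, (5.3) is a system of linear equations in $(\xi,\zeta)$. Only the $2|J|$ equations (5.2) and (5.4) can be nonlinear, and they have degree at most two. Hence $\deg Z\le4^m$ by (F2).

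We claim that each irreducible component $Y$ of $Z$ projects to a set of dimension at most one in the $(r,t)$ plane. This is clear if $t$ is constant on $Y$. Otherwise, the products in (5.2) are nonzero on a dense open set of smooth points of $Y$. There we can define $\delta_i=\xi_i/H_i=\zeta_i/G_i$. By (5.3) and the derivative of (5.2), every tangent vector to $Y$ at such a point satisfies

$$\dot r=\sum_{i\in J}\delta_i(H_i\nabla G_i+G_i\nabla H_i)^T\dot x=\Big(\sum_{i\in J}\delta_i\Big)\dot t.$$

The projection thus has rank at most one on a dense open subset of $Y$, which proves the claim.

By (F2), the projection of $Z$ lies in the zero set of a nonzero polynomial in $(r,t)$ of degree at most $4^m$. (Each isolated point is covered by a line.)

*Step 3: Passage to the limit.* Let $Q_{\pi,j}$ be this polynomial for the pattern $\pi$ and the vector $\eta^j$, scaled so that its coefficient vector has norm one. After passing to a subsequence, we have $Q_{\pi,j}\to Q_\pi\ne0$ for every $\pi$.

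For each $t\in(0,\bar t)\setminus T$, Step 1 shows that some pattern satisfies $Q_{\pi,j}(\rho_{\eta^j}(t),t)=0$ for infinitely many $j$. Hence $Q_\pi(\rho(t),t)=0$. A single pattern works along a sequence $t\downarrow0$, and Lemma 2.2 proves the first assertion.

For the second assertion, consider the complex solutions $(x,t)$ of the $m$ equations $G_iH_i=t$. Nonsingularity places $(x(t),t)$ on a one-dimensional component, and these components have total degree at most $2^m$. Along some sequence $t\downarrow0$, we have $\rho(t)=\pm x_i(t)$ for a fixed index and sign. Projection to the $(x_i,t)$ plane, followed by (F2) and Lemma 2.2, gives the result. ∎

In particular, an exponent with denominator $N$ in lowest terms requires at least $\log_4N$ pairs. The size of the construction in Theorem 4.1 is therefore optimal up to a constant factor. For central paths as in Theorem 4.2, the worst exponent lies between $2^{-m}$ and $8\cdot2^{-m}$.

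### 5.2. Distance to the Regularized Solutions.

A *localized solution* is a global solution of RegEq($t$) with the added constraint $\|x-x^*\|\le r_0$, where $r_0$ comes from Lemma 2.3.

**THEOREM 5.2.** *Suppose that the constraints are affine and that $x^*$ is accessible, is strongly stationary, and satisfies MPEC-SOSC. Then localized solutions exist for all small $t>0$, and they satisfy*

$$\|x(t)-x^*\|=O\big(D(t)^{1/2}\big)=O\big(t^{2^{-2m-1}}\big).$$

*Proof.* By Theorem 5.1, a point $z(t)$ of $F(t)$ nearest to $x^*$ lies in the ball for small $t$. Localized solutions then exist by compactness, and

$$f(x(t))\le f(z(t))\le f(x^*)+O(D(t)).$$

Since $G_1H_1$ is locally Lipschitz and vanishes at $x^*$, we also have $t=G_1(z(t))H_1(z(t))=O(D(t))$. Lemma 2.3 gives the first estimate, and Theorem 5.1 gives the second. ∎

Theorems 4.2 and 5.2 together yield our two-sided bound.

**COROLLARY 5.3.** *Let $\alpha_m$ be the supremum of the numbers $\alpha$ such that localized solutions satisfy $\|x(t)-x^*\|=O(t^\alpha)$ for every MPEC with affine constraints and $m$ pairs, at every accessible point satisfying Assumption A. Then*

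$$2^{-2m-1}\le\alpha_m\le2^{3-m}\qquad\text{for all }m\ge5.$$

The square root in Theorem 5.2 also appears in the proof of [12, Theorem 4.1], where it turns $D(t)=O(t^{1/2})$ into the exponent $1/4$. Under Assumption A, this loss cannot be avoided.

**EXAMPLE 1.** Take the pairs $(w,1)$, $(s,s)$, $(a,u)$, and $(b,a+w)$. Add a variable $z$ with $z\ge0$ and $z\ge s-u+b$, and let $f(x)=z+\frac14\|x\|^2$. The origin is strongly stationary and $\nabla^2f$ is positive definite. The direction with $w=0$, $z=2$, and all other components equal to $1$ verifies MPEC-MFCQ.

On $F(t)$ we have $u-b=\psi(u)$, as in (3.2). The choice $u=z=t^{1/2}$ shows that $D(t)=\Theta(t^{1/2})$. The choice $\psi(u)=t^{1/2}$, $z=0$ gives a feasible point of norm $O(t^{1/4})$ with $f=(\frac12+o(1))t^{1/2}$. On the other hand, every feasible point has $f\ge z\ge t^{1/2}-u^2$. Localized solutions therefore satisfy $u^2\ge(\frac12-o(1))t^{1/2}$. By Theorem 5.2, their error is $\Theta(t^{1/4})$.

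## 6. Conclusions.

Under Assumption A, Reg($t$) has a local solution within $O(t^{1/2})$ of $x^*$ for every $m$ [12]. Under the same assumption, with affine constraints and an accessible $x^*$, the best general exponent for RegEq($t$) is $2^{-\Theta(m)}$. The estimate of [12, Theorem 4.1] thus extends to these problems, but only with an exponent that decays exponentially in the number of pairs.

We have not determined the base of the exponential. It equals $2$ for the central paths of Section 4.2 and lies between $2$ and $4$ in general. Smoothing curves that meet the coordinate axes fall outside Theorem 3.3 and would need a separate analysis.
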